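# Unit noisy quasi-subgradients from a fixed number of samples and the extremality of Cobb–Douglas efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic subgradient method of Hu, Yu and Li requires a random unit vector whose mean is a quasi-subgradient. We ask when such a vector can be computed from a fixed number $k$ of samples. The objective is $\Phi(F(x))$ in at least two variables, where $\Phi$ is a known $C^2$ function without critical points, and $F$ and its derivative are observed through bounded unbiased samples of unknown law. We prove that the mean can be made a positive multiple of the gradient for every law if and only if $\nabla\Phi$ is pointwise a positive multiple of a polynomial vector field of degree less than $k$. For quasi-convex $\Phi$, the same condition decides whether some fixed $k$-sample rule makes the method converge on all admissible problems, for all nonsummable, square-summable stepsizes. Using the theory of algebraic foliations, we show that such a $\Phi$ is locally a function of at most $k$ rational functions, however many arguments it has, and of at most $k-1$ if it is scale-invariant. The quasi-convex scale-invariant functions attaining this bound are, locally and up to increasing transformations, the Cobb–Douglas cost/output ratios with rationally independent exponents and two explicit variants.

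*2010 Mathematics Subject Classification.* Primary 90C15, 90C26; Secondary 90C32, 32S65.

*Key words and phrases.* Stochastic subgradient method; quasi-convex optimization; unbiased estimation; algebraic foliation; Cobb–Douglas production efficiency.

## 1. Introduction

Subgradient methods tolerate random errors well, provided that the errors have mean zero; see Ermoliev [8]. When the objective is an expectation, one sample per iteration supplies an unbiased subgradient. Many objectives in economics and management, however, are ratios, products or other nonlinear functions of several expectations. By a theorem of Halmos [9], a quantity that can be estimated without bias from $k$ samples is a polynomial of degree at most $k$ in the underlying law. Even the gradient of a ratio fails this test.

The literature offers three remedies. One may keep running estimates of the inner expectations, as in Wang, Fang and Liu [19]. One may increase the batch size with the required accuracy [11, 16]. One may also remove the bias with a batch of random, unbounded size [4].

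Quasi-convex optimization suggests a fourth. The methods of Kiwiel [14] and of Hu, Yang and Sim [12] use only a normal direction to a sublevel set. Hu, Yu and Li [13] replaced this direction by a *unit noisy quasi-subgradient*, that is, a random unit vector whose mean lies in the normal cone. The length of the mean is not prescribed, so the obstruction of Halmos does not apply. The existence of such a vector is an assumption in [13]. We ask for which objectives it can be produced from a fixed number of samples, and how many samples are needed.

We study the problem

$$\min\ f(x):=\Phi(F(x))\quad\text{s.t.}\quad x\in X\subseteq\mathbb R^n. \tag{1.1}$$

Here $n\ge2$, and $\Phi$ is a known $C^2$ function of $N$ variables without critical points. The map $F$ and its derivative are observed through bounded unbiased samples with an arbitrary joint law. The *batch number* $b(\Phi)$ is the least number of samples from which one can form a unit vector whose mean is always a positive multiple of $\nabla f$.

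Theorem 3.2 shows that $b(\Phi)-1$ is the least degree of a polynomial field of outer normals to the level sets of $\Phi$. For quasi-convex $\Phi$, this is also the exact threshold for convergence. With $b(\Phi)$ samples the method converges almost surely on the problems of Definition 2.2. With fewer, every fixed rule for forming the direction fails on one of these problems, for a suitable harmonic stepsize sequence. The closest lower bound that we know, due to Hazan, Levy and Shalev-Shwartz [11], concerns one particular rule, the normalized minibatch gradient.

A finite batch number restricts $\Phi$ in a way that does not depend on $N$. If $b(\Phi)\le k$, then $\Phi$ is locally a function of at most $k$ rational functions (Theorem 3.4). Near generic points it is also a function of boundedly many polynomials of degree at most $k$, each of which can be estimated without bias from the same batch (Theorem 3.5).

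The application chosen in [13], Cobb–Douglas production efficiency, turns out to be the extremal case. For scale-invariant $\Phi$ the bound $k$ improves to $k-1$. Theorem 4.3 shows that the only quasi-convex functions attaining it are Cobb–Douglas ratios with rationally independent exponents and two variants with a different cost term.

Theorems 3.4 and 4.3 rest on results of Araujo and Druel [2] and of Loray, Pereira and Touzet [17] on holomorphic foliations. Our part in them is the passage from sampling rules to foliations, and the real, quasi-convex classification. Theorem 3.5 is an analogue for integrable one-forms of the small subalgebra theorem of Ananyan and Hochster [1]. Its proof adapts the method of Erman, Sam and Snowden [7].

Section 2 contains the definitions and the quoted results. Section 3 treats the method and its batch size, and Section 4 treats production efficiency.

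## 2. Notation and preliminary results

Norms of vectors are Euclidean, and $P_X$ is the projection onto $X$. A function is quasi-convex if its sublevel sets are convex. The following assumptions are in force throughout.

- $n,N\ge2$, and $D\subseteq\mathbb R^N$ is nonempty, bounded, open and convex.
- $\Phi\in C^2(D)$, and $\nabla\Phi(y)\ne0$ for all $y\in D$.

Let $\mathcal J$ be the set of real $n\times N$ matrices of operator norm at most $1$. A *sample* is a random pair $(Y,J)\in D\times\mathcal J$. The vector $Y$ estimates $F(x)$, and the columns of $J$ estimate the gradients of the components of $F$.

**Definition 2.1.** A *$k$-sample rule* is a Borel map $h$ from $(D\times\mathcal J)^k$ to the closed unit ball of $\mathbb R^n$. Write $\mathbf E_\mu h$ for its mean under $k$ independent samples with law $\mu$. The rule is *exact* if, for every law $\mu$ with mean $(\bar Y,\bar J)$, there is $c(\mu)>0$ such that

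$$\mathbf E_\mu h=c(\mu)\,\bar J\,\nabla\Phi(\bar Y).$$

The *batch number* $b(\Phi)\in\mathbb N\cup\{\infty\}$ is the least $k$ for which an exact rule exists.

A rule yields a random unit vector $\tilde g$ with conditional mean $h$: take $\pm h/\|h\|$ with probabilities $(1\pm\|h\|)/2$, and take a fixed unit vector with a fair random sign if $h=0$. Conversely, the conditional mean of any randomized unit vector computed from $k$ samples is a rule.

The requirement $c(\mu)>0$ matters. A vector uniformly distributed on the sphere satisfies [13, Definition 2.2], but has mean zero and violates [13, Lemma 2.4]. The proof of that lemma applies the definition at a random point, and we do not use it.

**Definition 2.2.** Problem (1.1) is *admissible* if the following conditions hold. The set $X$ is nonempty, compact and convex, and $F:X\to D$ is continuous. The samples at $x$ have a law depending measurably on $x$, with mean $(F(x),\bar J(x))$. Finally,

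$$\langle\nabla\Phi(F(x)),F(z)-F(x)\rangle\ge\langle\bar J(x)\nabla\Phi(F(x)),z-x\rangle\quad\text{for all }x,z\in X. \tag{2.1}$$

We write $f_*$ for the minimum of $f$ and $X^*$ for the set of minimizers.

Condition (2.1) holds under the usual composition rules: each $F_j$ is affine, or convex with $\partial_j\Phi\ge0$, or concave with $\partial_j\Phi\le0$. The $j$th column of $\bar J(x)$ is then its gradient, a subgradient or a supergradient, respectively.

**Definition 2.3.**

(a) A *normal field* of $\Phi$ is a polynomial map $A:\mathbb R^N\to\mathbb R^N$ with $A(y)\in(0,\infty)\nabla\Phi(y)$ for all $y\in D$.

(b) The *rank* $r(\Phi)$ is the least $s$ such that $\Phi=\Psi(R_1,\dots,R_s)$ on some nonempty open subset of $D$, where $\Psi$ is $C^1$ and the $R_i$ are real rational functions without poles there.

(c) $\Phi$ is *scale-invariant* if $\langle\nabla\Phi(y),y\rangle=0$ on $D$.

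A nonzero polynomial map is *primitive* if its components have no nonconstant common factor. By unique factorization, two primitive maps that are parallel on a nonempty open set differ by a constant factor. A common factor of the components of a normal field has no zero in $D$. Hence, if a normal field exists, there is a primitive one, and it has the least degree.

To a normal field we attach the form $\omega=\sum_jA_j\,dy_j$. On $D$ it is a $C^1$ multiple of $d\Phi$. It therefore satisfies the polynomial identity

$$\omega\wedge d\omega=0. \tag{2.2}$$

The next lemma is the source of our lower bounds on the batch size.

**Lemma 2.4.** *Let $U\subseteq D$ and $V\subseteq\mathbb R^{n\times N}$ be nonempty open sets. Let $H\not\equiv0$ be a polynomial map of degree at most $k$ with $H(y,J)\in\mathbb R\,J\nabla\Phi(y)$ on $U\times V$. Then*

$$H(y,J)=q(y,J)\,JA(y),$$

*where $q$ is a polynomial, $A$ is primitive of degree at most $k-1$, and $A(y)\in\mathbb R\nabla\Phi(y)$ on $U$.*

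*Proof.* Let $u_1,\dots,u_n$ be the rows of $J$, and write $g=\nabla\Phi(y)$. For $y\in U$, the identities

$$H_i\langle u_l,g\rangle=H_l\langle u_i,g\rangle \tag{2.3}$$

are polynomial in $J$, so they hold for all $J$. We may assume that $H_1\not\equiv0$. Differentiate (2.3) for $(i,l)=(2,1)$ with respect to $u_2$, multiply by $H_1$, and use (2.3) again. This gives

$$\langle u_1,g\rangle\,B=H_1^2\,g,\qquad B:=H_1\nabla_{u_2}H_2-H_2\nabla_{u_2}H_1 .$$

Thus $B\not\equiv0$. By continuity, $B(y,J)\in\mathbb R\nabla\Phi(y)$ for all $y\in U$ and all $J$. Fix $J$ with $B(\cdot,J)\not\equiv0$ and divide by the greatest common divisor of the components. We obtain a primitive map $A$ with $A(y)\in\mathbb R\nabla\Phi(y)$ on $U$.

Now (2.3) holds with $A(y)$ in place of $g$, as an identity of polynomials in $(y,J)$. The polynomials $\langle u_1,A\rangle$ and $\langle u_2,A\rangle$ are coprime, because a common factor depends on $y$ alone and so divides every component of $A$. Hence $H_1=q\langle u_1,A\rangle$ for a nonzero polynomial $q$, and then $H=qJA$. Comparing degrees gives $\deg A\le k-1$. □

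We next recall some facts about foliations. Let $\omega$ be a one-form on $\mathbb C^N$ whose coefficients are coprime homogeneous polynomials of degree $b-1$. Suppose that $\omega$ satisfies (2.2) and annihilates the radial vector field. Then it defines a codimension one foliation $\mathscr F$ of the complex projective space $\mathbb P^{N-1}$, with canonical bundle $\mathcal O(b-N)$.

A subvariety is *tangent* to a foliation if the defining form restricts to zero on it. The *algebraic rank* is the largest dimension of a tangent algebraic subvariety through a very general point. A foliation of algebraic rank zero is called *purely transcendental*.

**Lemma 2.5.** *Let $\mathscr F$ be as above.*

(a) *There is a dominant rational map $\pi:\mathbb P^{N-1}\dashrightarrow Z$ with connected fibres, unique up to birational equivalence, such that $\mathscr F$ is the pull-back of a purely transcendental foliation on $Z$. The algebraic rank of $\mathscr F$ is $N-1-\dim Z$.*

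(b) *We have $\dim Z\le b-1$. If equality holds, $\pi$ can be taken to be a linear projection onto $\mathbb P^{b-1}$, and the foliation on $\mathbb P^{b-1}$ has trivial canonical bundle.*

(c) *If $b=N\ge3$ and $\mathscr F$ is purely transcendental, then its tangent sheaf is trivial.*

For (a), see [2, Section 1 and Definition 2.4] and [17, Section 2.3]. Part (b) is immediate when $b\ge N$. When $b<N$, it is [2, Corollary 1.6] for a Fano foliation of index $N-b$.

Part (c) is a case of [17, Theorem 2], which concerns codimension one foliations with numerically trivial canonical bundle. By that theorem, either a tangent rational curve passes through a general point, or an étale cover of the manifold splits as a product. In the second case one factor has trivial canonical bundle, and the foliation is pulled back from a foliation with trivial tangent sheaf on the other. For projective space, the cover is trivial and the first factor is a point.

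The last tool is the Robbins–Siegmund theorem [18]. We write $\mathbf E_t$ for conditional expectation given the history up to time $t$.

**Lemma 2.6.** *Let $U_t,W_t\ge0$ be adapted, and let $\epsilon_t\ge0$ be summable constants. If $\mathbf E_tU_{t+1}\le U_t-W_t+\epsilon_t$ for all $t$, then almost surely $U_t$ converges and $\sum_tW_t<\infty$.*

## 3. Stochastic subgradient method and batch size analysis

We run the method of [13] with directions supplied by a rule. The rule may depend on $\Phi$, but it is the same at every iteration and for every problem.

**Algorithm 3.1.** Choose $x_0\in X$ and stepsizes $v_t>0$. At $x_t$, draw $k$ fresh independent samples, form a unit vector $\tilde g_t$ whose conditional mean is the value of the rule, and set

$$x_{t+1}=P_X(x_t-v_t\tilde g_t).$$

Our main stepsize condition is

$$\sum_tv_t=\infty,\qquad\sum_tv_t^2<\infty. \tag{3.1}$$

Suppose that $A$ is a normal field of degree at most $k-1$, and denote the samples by $(Y^1,J^1),\dots,(Y^k,J^k)$. Form $\hat A(Y^2,\dots,Y^k)$ by replacing each monomial $y_{i_1}\cdots y_{i_p}$ of $A$ with $Y^2_{i_1}\cdots Y^{p+1}_{i_p}$. This is the classical estimator of a polynomial [9], known in degree two as double sampling [3]. Put $M=\sup_{D^{k-1}}\|\hat A\|<\infty$ and

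$$h=M^{-1}J^1\hat A(Y^2,\dots,Y^k). \tag{3.2}$$

By independence, $\mathbf E_\mu h=\bar JA(\bar Y)/M$, so this rule is exact. It also satisfies the basic inequality of [13] with Hölder order one.

**Lemma 3.1.** *Let $\Phi$ be quasi-convex, let (1.1) be admissible, and run Algorithm 3.1 with rule (3.2). There is $L>0$, independent of the stepsizes, such that for all $x^*\in X^*$ and all $t$,*

$$\mathbf E_t\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-\frac{2v_t}{L}\,(f(x_t)-f_*)+v_t^2. \tag{3.3}$$

*Proof.* We use the ball argument familiar from [12, 14]. Let $K$ be the convex hull of $F(X)$. Choose $\delta>0$ such that the closed $\delta$-neighbourhood of $K$ lies in $D$. Let $L_0>0$ be a Lipschitz constant of $\Phi$ on this neighbourhood, so large that $\max_Xf-f_*\le L_0\delta$.

Put $y=F(x_t)$, $\nu=A(y)/\|A(y)\|$ and $\rho=(f(x_t)-f_*)/L_0\le\delta$. Then $\Phi(F(x^*)+\rho\nu)\le\Phi(y)$. Quasi-convexity gives $\langle\nu,F(x^*)+\rho\nu-y\rangle\le0$. Together with (2.1), this yields

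$$\langle\bar J(x_t)\nu,x_t-x^*\rangle\ge\langle\nu,y-F(x^*)\rangle\ge\rho.$$

Set $L=L_0M/\min_K\|A\|$. Since $\mathbf E_t\tilde g_t=\|A(y)\|\bar J(x_t)\nu/M$, we obtain

$$\langle\mathbf E_t\tilde g_t,x_t-x^*\rangle\ge(f(x_t)-f_*)/L.$$

Now expand $\|x_t-v_t\tilde g_t-x^*\|^2$ and use that $P_X$ is nonexpansive. □

**Theorem 3.2.** *For $k\ge1$, statements* (a) *and* (b) *below are equivalent. If $\Phi$ is quasi-convex, they are also equivalent to* (c).

(a) *$b(\Phi)\le k$.*

(b) *$\Phi$ has a normal field of degree at most $k-1$.*

(c) *There is a $k$-sample rule for which Algorithm 3.1 converges almost surely to a point of $X^*$, for every admissible problem, every $x_0\in X$ and all stepsizes satisfying (3.1).*

*In particular, $b(\Phi)=1+\deg A$ if $A$ is a primitive normal field, and $b(\Phi)=\infty$ if there is no normal field.*

*Proof.* Rule (3.2) shows that (b) implies (a).

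(a)⇒(b). Let $h$ be an exact $k$-sample rule, and let $y_0\in D$. Choose $J_0$ in the interior of $\mathcal J$ with $J_0\nabla\Phi(y_0)\ne0$. Choose a simplex $S\subseteq D\times\mathcal J$ containing $(y_0,J_0)$ in its interior.

Each $(y,J)\in S$ is the mean of a unique law on the vertices of $S$, and the weights of this law are affine in $(y,J)$. The mean $H(y,J)$ of $h$ under this law is therefore a polynomial of degree at most $k$. By exactness, Lemma 2.4 applies near $(y_0,J_0)$, and $H(y_0,J_0)\neq0$.

The resulting primitive map $A$ thus satisfies $A(y_0)\ne0$. After a change of sign, it is a positive multiple of $\nabla\Phi$ near $y_0$. Scale its coefficient vector to have length one. By the uniqueness of primitive maps, the normalized polynomial is a locally constant function of $y_0$. Since $D$ is connected, it is a normal field on all of $D$.

(b)⇒(c). Use rule (3.2), and apply Lemma 2.6 to (3.3) for each $x^*$ in a countable dense subset of $X^*$. Almost surely, $\|x_t-x^*\|$ converges for every $x^*$ in this subset, and hence for every $x^*\in X^*$. Moreover, $\sum_tv_t(f(x_t)-f_*)<\infty$. By (3.1) and compactness, a subsequence tends to some $\bar x\in X^*$. Since $\|x_t-\bar x\|$ converges, the whole sequence tends to $\bar x$.

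(c)⇒(a). We show that a rule $h$ as in (c) is exact. Let $\mu$ have mean $(y_0,J_0)$, and put $g=J_0\nabla\Phi(y_0)$.

Suppose first that $g\ne0$ and $\mathbf E_\mu h\notin(0,\infty)g$. Then there is a unit vector $p$ with

$$\langle g,p\rangle>0\ge\langle\mathbf E_\mu h,p\rangle.$$

Take $X=\{sp:|s|\le\delta\}$ and $F(x)=y_0+J_0^{\top}x$. For small $\delta>0$, we have $F(X)\subseteq D$, and $f(sp)$ is strictly increasing in $s$. At the point $sp$, let the sample equal $(F(\operatorname{sgn}(s)\delta p),J_0)$ with probability $|s|/\delta$, and draw it from $\mu$ otherwise. This problem is admissible.

Write $x_t=s_tp$ and $\zeta_t=\langle\tilde g_t,p\rangle$. With probability at least $1-k|s_t|/\delta$, the whole batch is drawn from $\mu$. Hence

$$\mathbf E_t\zeta_t\le C|s_t|,\qquad C:=2k/\delta.$$

Take $s_0=\delta$ and $v_t=1/(8C(t+1))$, and define

$$\sigma_t=\delta\prod_{i<t}(1-Cv_i),\qquad\Delta_t=(\sigma_t-s_t)_+,\qquad\tau=\inf\{t:s_t\le0\}.$$

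We have $s_{t+1}\ge\min\{\delta,s_t-v_t\zeta_t\}$ and $\sigma_{t+1}\le\delta$. For $t<\tau$, it follows that

$$\Delta_{t+1}\le\big((1-Cv_t)(\sigma_t-s_t)+v_t(\zeta_t-Cs_t)\big)_+\le\big|(1-Cv_t)\Delta_t+v_t(\zeta_t-\mathbf E_t\zeta_t)\big|.$$

Consequently, for $t<\tau$,

$$\mathbf E_t(\Delta_{t+1}/\sigma_{t+1})^2\le(\Delta_t/\sigma_t)^2+(v_t/\sigma_{t+1})^2.$$

Here $\Delta_0=0$, and $\Delta_\tau\ge\sigma_\tau$ when $\tau<\infty$. The inequality $1-u\ge e^{-2u}$ on $[0,1/8]$ gives $\sigma_{t+1}\ge\delta(e(t+1))^{-1/4}$. Stopping at $\tau$, we find

$$\mathbf P(\tau<\infty)\le\sum_{t\ge0}\frac{v_t^2}{\sigma_{t+1}^2}\le\frac{\sqrt e}{256k^2}\sum_{t\ge1}t^{-3/2}<\frac1{50}.$$

Outside this event, $f(x_t)>f(0)>f_*$ for all $t$, contrary to (c). Thus $\mathbf E_\mu h\in(0,\infty)g$ whenever $g\ne0$.

If $g=0$, choose $J'\in\mathcal J$ with $g':=J'\nabla\Phi(y_0)\ne0$. Mix $\mu$ with a small mass at $(y_0,J')$, or at $(y_0,-J')$, and let that mass tend to zero. The case just treated shows that $\mathbf E_\mu h$ lies in both $[0,\infty)g'$ and $(-\infty,0]g'$. Hence it is zero, and $h$ is exact. □

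**Remark 3.3.** For a constant stepsize $v$, summing (3.3) gives

$$\frac1T\sum_{t<T}\mathbf E f(x_t)-f_*\le\frac{Lv}{2}+\frac{L\,(\operatorname{diam}X)^2}{2vT}.$$

So the tolerance $Lv/2$ of [13], and the rate $T^{-1/2}$, are attained with a batch that does not depend on the accuracy and with no auxiliary sequence. The constant $L$ may be large. Our optimality claims concern the batch size, not the total number of samples.

We now turn to the restrictions that a small batch number places on $\Phi$.

**Theorem 3.4.** *Suppose that $b(\Phi)<\infty$. Then $r(\Phi)\le b(\Phi)$. If $\Phi$ is scale-invariant, its primitive normal field defines a foliation as in Lemma 2.5 with $b=b(\Phi)$, and*

$$r(\Phi)=\dim Z\le b(\Phi)-1.$$

*Proof.* Let $A$ be a primitive normal field and put $b=b(\Phi)$, so that $\deg A=b-1$.

Assume first that $\Phi$ is scale-invariant. For $t$ near $1$, the primitive maps $A(t\,\cdot)$ and $A$ are parallel on an open set, and hence proportional. Thus $A$ is homogeneous. We also have $\langle A(y),y\rangle\equiv0$ and (2.2), and the components of $A$ remain coprime over $\mathbb C$. So Lemma 2.5 applies, and it remains to prove that $r(\Phi)=s:=\dim Z$.

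Since $\omega$ is real, the uniqueness in Lemma 2.5(a) shows that the field $\pi^*\mathbb C(Z)$ is stable under conjugation of coefficients. It therefore has a transcendence basis $R_1,\dots,R_s$ consisting of real rational functions. At generic points, the $dR_i$ are independent and their span contains $\omega$. Near such a point of $D$, the function $\Phi$ is constant on the fibres of the submersion $(R_1,\dots,R_s)$. Hence $r(\Phi)\le s$.

Conversely, suppose that $\Phi=\Psi(R_1,\dots,R_r)$ on an open set. Let $R_1,\dots,R_{r'}$ be a maximal subfamily with generically independent differentials. The rational form $\omega\wedge dR_1\wedge\dots\wedge dR_{r'}$ vanishes on a real open set, and hence identically. So the complex fibres of $(R_1,\dots,R_{r'})$ through generic points are tangent to $\omega$. They have dimension at least $N-r$, and their images in $\mathbb P^{N-1}$ have dimension at least $N-1-r$. Lemma 2.5(a) gives $s\le r$.

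For general $\Phi$, define

$$\tilde\Phi(t,y)=\Phi(y/t)\quad\text{on }\{(t,y):1<t<2,\ y/t\in D\}. \tag{3.4}$$

This function is scale-invariant and satisfies the standing assumptions. It has the normal field

$$t^b\big(-\langle A(y/t),y/t\rangle,\ A(y/t)\big)$$

of degree $b$, so $b(\tilde\Phi)\le b+1$. Fixing $t$ shows that $r(\Phi)\le r(\tilde\Phi)$, and substituting $y/t$ gives the reverse inequality. Therefore $r(\Phi)=r(\tilde\Phi)\le b(\tilde\Phi)-1\le b$. □

Theorem 3.4 does not bound the degrees of the rational functions. The next result uses only quantities that have unbiased estimators from the batch itself, at the price of a constant that our proof does not make explicit.

**Theorem 3.5.** *For each $k$ there is a number $C(k)$, independent of $N$ and $D$, with the following property. If $b(\Phi)\le k$, then the primitive normal field can be written as*

$$A=\sum_{i=1}^{s}B_i(Q_1,\dots,Q_s)\,\nabla Q_i,\qquad s\le C(k), \tag{3.5}$$

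*with real polynomials $B_i,Q_i$ and $\deg Q_i\le k$. In particular, $\Phi$ is a function of $Q_1,\dots,Q_s$ near every point of a dense open subset of $D$.*

*Proof.* The last assertion follows from (3.5) and the constant rank theorem. Suppose that no $C(k)$ exists. Then there are nonzero one-forms $\omega_1,\omega_2,\dots$ satisfying (2.2), with coefficients of degree less than $k$, such that $\omega_j$ has no representation $\sum_{i\le s}B_i(Q)\,dQ_i$ with $\deg Q_i\le k$ and $s\le j$.

*Step 1: a limit algebra.* Let $\Omega$ be the algebra of real polynomial differential forms in countably many variables $y_i$. It is bigraded by form degree and by *weight*, where each $y_i$ and each $dy_i$ has weight one. Fix a nonprincipal ultrafilter on $\mathbb N$, and let $\Lambda$ be the direct sum of the ultrapowers of the bigraded pieces of $\Omega$. It is a supercommutative algebra whose weight zero part is the ultrapower $\mathbb K$ of $\mathbb R$. Let $\Lambda_+$ be its ideal of positive weight.

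The exterior derivative $d$ and the contraction $\iota$ with the radial field act on $\Lambda$ as derivations preserving weight. On weight $w$ they satisfy $d\iota+\iota d=w$. Hence the complex $(\Lambda_+/\Lambda_+^2,d)$ is acyclic. We can therefore choose bihomogeneous elements $z_\alpha\in\Lambda_+$ such that $G=\{z_\alpha,dz_\alpha\}$ maps to a basis of $\Lambda_+/\Lambda_+^2$. By induction on weight, $G$ generates $\Lambda$.

*Step 2: $\Lambda$ is the free supercommutative algebra on $G$.* We follow the derivation argument of [7]. Every nonzero bihomogeneous $a\in\Lambda_+$ satisfies $\partial a\ne0$ for some even or odd derivation $\partial$ that lowers weight by one. Indeed, choose a suitable operator $\partial/\partial y_i$ or $\partial/\partial(dy_i)$ for each term of a sequence representing $a$. One of the two types occurs on a set belonging to the ultrafilter.

Suppose that $G$ is not free. Then there are a weight $w$, a free subset $G'$ and a generator $z$ of weight $w$ with the following properties: $G'$ consists of all generators of weight less than $w$ and finitely many of weight $w$, and $G'\cup\{z\}$ is not free.

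Let $\Lambda'$ be the algebra generated by $G'$. It contains every element of weight less than $w$, but it does not contain $z$. Each derivation $\partial$ as above preserves $\Lambda'$ and maps $z$ into $\Lambda'$. Choose a bihomogeneous relation of least weight

$$a_pz^p+a_{p-1}z^{p-1}+\dots+a_0=0,\qquad a_i\in\Lambda',\quad a_p\ne0.$$

Here $p\ge1$, and $p=1$ if $z$ is odd.

If $a_p$ has positive weight, a derivation with $\partial a_p\ne0$ produces a relation of smaller weight. So we may assume that $a_p=1$. Then $p\ge2$, because $z\notin\Lambda'$. For the same reason, $pz+a_{p-1}\ne0$. A derivation that does not annihilate this element produces a relation of smaller weight, with leading term $\partial(pz+a_{p-1})z^{p-1}$. This contradiction proves freeness.

*Step 3: integrability.* The sequence $(\omega_j)$ defines a nonzero $\omega\in\Lambda$ of form degree one, with weights at most $k$ and with $\omega\,d\omega=0$. Denote the $z_\alpha$ of form degree zero by $Q_i$, and those of form degree one by $\theta_l$. Then

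$$\omega=\sum_iB_i(Q)\,dQ_i+\sum_lC_l(Q)\,\theta_l,$$

where finitely many generators occur, all of weight at most $k$.

The generator $d\theta_l$ enters $\omega\,d\omega$ only through the term $C_l(Q)\,\omega\,d\theta_l$. By freeness, $C_l(Q)\omega=0$. Since $\Lambda$ is a free module over the domain $\mathbb K[Q]$, every $C_l$ vanishes.

The identity $\omega=\sum_iB_i(Q)\,dQ_i$ involves finitely many generators and coefficients. It therefore holds for representatives at infinitely many indices $j$, with the same number of polynomials. Any variables that do not belong to the domain of $\omega_j$ may be set to zero. This contradicts the choice of the $\omega_j$. □

## 4. Application

In the Cobb–Douglas model considered in [13], one maximizes output divided by cost. We let both the cost and the effective amounts of the production factors be expectations, and we minimize the reciprocal ratio.

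Let $y_0$ be the expected cost and let $y_1,\dots,y_m$ be the expected inputs, with $m\ge2$. Let $D$ lie in the positive orthant. For weights $a_j>0$ with sum one, put

$$\Phi_0(y)=\frac{y_0}{\prod_{j=1}^my_j^{a_j}},\qquad\Phi_\rho(y)=\frac{y_0}{\big(\sum_{j=1}^ma_jy_j^\rho\big)^{1/\rho}}\quad(0\ne\rho\le1).$$

These are the Cobb–Douglas model and the models with constant elasticity of substitution. All are quasi-convex and scale-invariant. Condition (2.1) holds when the expected cost is convex and the expected inputs are concave in $x$.

**Proposition 4.1.** *Let $\rho\le1$. If $\rho$ is an integer, then $b(\Phi_\rho)=(m-1)(1-\rho)+2$. Otherwise $b(\Phi_\rho)=\infty$. In particular, $b(\Phi_0)=m+1$.*

*Proof.* The ratio $\partial_1\Phi_\rho/\partial_2\Phi_\rho=(a_1/a_2)(y_1/y_2)^{\rho-1}$ is rational only if $\rho$ is an integer. In that case a normal field is given by

$$A_0=\sum_{j=1}^ma_jy_j\prod_{i\ne0,j}y_i^{1-\rho},\qquad A_j=-a_jy_0\prod_{i\ne0,j}y_i^{1-\rho}\quad(1\le j\le m).$$

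The greatest common divisor of $A_1,\dots,A_m$ is $y_0$, which does not divide $A_0$. So $A$ is primitive, and Theorem 3.2 applies. □

We return to a general domain $D$ and determine the cases of equality in Theorem 3.4. For $m\ge2$, consider the functions

$$\text{(I)}\ \ \frac{u}{\prod_{j=1}^{m}\ell_j^{a_j}},\qquad\text{(II)}\ \ \frac{u\,e^{w/u}}{\prod_{j=1}^{m-1}\ell_j^{a_j}},\qquad\text{(III)}\ \ \frac{\sqrt{u^2+w^2}\;e^{\beta\arctan(w/u)}}{\prod_{j=1}^{m-1}\ell_j^{a_j}}. \tag{4.1}$$

In each formula, those of $u,w,\ell_j$ that occur are $m+1$ linearly independent real linear forms in $y$. The exponents $a_j$ are positive with sum one, and $\beta\in\mathbb R$. On the set where $u$ and all $\ell_j$ are positive, each function is a positive convex cost divided by a concave Cobb–Douglas output, and is therefore quasi-convex.

Call such a function *nonresonant* if the $a_j$ are linearly independent over $\mathbb Q$ and, in case (III), $\beta\ne0$. Almost every choice of the parameters is nonresonant.

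**Lemma 4.2.** *Let $\psi$ be the logarithm of a function in (4.1), and use its linear forms as coordinates on $\mathbb P^m$. The foliation defined by $d\psi$ is purely transcendental if and only if the function is nonresonant.*

*Proof.* We can write

$$d\psi=\sum_i\kappa_i\frac{dz_i}{z_i},\qquad\sum_i\kappa_i=0,$$

with the additional term $d(w/u)$ in case (II). In cases (I) and (II), the $z_i$ are $u$ and the $\ell_j$, with residues $1$ and $-a_j$. In case (III), they are $u\pm\mathrm iw$ and the $\ell_j$, with residues $(1\mp\mathrm i\beta)/2$ and $-a_j$. Since $\sum_ja_j=1$, nonresonance says exactly that every integer vector $(n_i)$ with $\sum_in_i\kappa_i=0$ has all entries equal.

If there is a relation with unequal entries, multiply each $z_i$ by $t^{n_i}$, keeping $w/u$ fixed in case (II). This gives a tangent algebraic curve through a general point.

Now assume nonresonance. Consider a tangent algebraic curve through a point at which all $z_i\ne0$. At each point of its normalization, the residue $\sum_i\kappa_i\operatorname{ord}(z_i/z_0)$ of $d\psi$ vanishes. Hence all these orders are zero, and every $z_i/z_0$ is constant. In case (II), $w/u$ is then constant too. The curve reduces to a point, which is a contradiction. □

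**Theorem 4.3.** *Let $\Phi$ be quasi-convex and scale-invariant with $b(\Phi)<\infty$, and let $m\ge2$. Then*

$$r(\Phi)=b(\Phi)-1=m$$

*if and only if, on some nonempty open subset of $D$, $\Phi$ is an increasing function of a nonresonant function in (4.1).*

*Proof.* Suppose that $\Phi$ has this form. Clearing the denominators of $d\psi$ gives a polynomial map of degree $m$ that is parallel to the primitive normal field on an open set. Hence $b(\Phi)\le m+1$. The foliation of $\Phi$ is a linear pull-back of the one in Lemma 4.2, so $\dim Z=m$. Theorem 3.4 gives $m=r(\Phi)\le b(\Phi)-1\le m$.

We prove the converse in four steps. The passage from a commutative group action to an algebra in Step 2 follows Knop and Lange [15] and Hassett and Tschinkel [10].

*Step 1: commuting linear vector fields.* By Theorem 3.4 and Lemma 2.5(b), the foliation is a linear pull-back of a purely transcendental foliation on $\mathbb P^m$. The kernel of the linear map is

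$$\Big\{p\in\mathbb C^N:\ \sum_jA_jp_j\equiv0\Big\}.$$

Indeed, any further vector in this space would give a point of $\mathbb P^m$ such that all lines through it are tangent. The kernel is therefore defined over $\mathbb R$. After a real linear change of coordinates, $\Phi$ depends locally on only $m+1$ coordinates. We may thus assume that $N=m+1$ and that $\mathscr F$ is purely transcendental.

Let $\mathfrak h$ be the Lie algebra of real matrices $T$ with $\langle A(y),Ty\rangle\equiv0$. It contains the identity. All holomorphic vector fields on $\mathbb P^m$ come from matrices, so Lemma 2.5(c) gives $\dim\mathfrak h=m$ and

$$\mathfrak h_{\mathbb C}\,y=\ker\omega(y)\quad\text{whenever }A(y)\ne0. \tag{4.2}$$

By a theorem of Chevalley [5, Corollary 7.9], $[\mathfrak h_{\mathbb C},\mathfrak h_{\mathbb C}]$ is the Lie algebra of a connected algebraic matrix group. The orbits of this group in $\mathbb P^m$ are algebraic and tangent to $\mathscr F$, so it fixes every very general point. Hence all commutators are scalar. As they have trace zero, $\mathfrak h$ is commutative.

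*Step 2: a logarithmic formula.* Let $\mathcal B$ be the real associative algebra generated by $\mathfrak h$. It is commutative. We claim that $\mathcal B_{\mathbb C}y=\mathbb C^{m+1}$ for generic $y$.

Otherwise, by (4.2), $E=\mathcal B_{\mathbb C}y$ is a hyperplane whenever $A(y)\ne0$. For $z\in E$ near $y$, we then have $\ker\omega(z)=\mathfrak h_{\mathbb C}z=E$. So $E$ is tangent to $\mathscr F$, which contradicts pure transcendence because $m\ge2$.

Choose a generic $y_*\in D$. The map $T\mapsto Ty_*$ from $\mathcal B$ to $\mathbb R^{m+1}$ is surjective. It is injective because $Ty_*=0$ implies $T\mathcal By_*=0$. Use it to identify $\mathbb R^{m+1}$ with $\mathcal B$, so that $y_*=1$.

Put $\lambda=d\Phi(1)$. By (4.2), $\mathfrak h=\ker\lambda$, and in particular $\lambda(1)=0$. Again by (4.2), $\omega$ is parallel to $\lambda(y^{-1}dy)$. Near $1$, the latter form is the differential of

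$$\psi(y)=\lambda(\log y).$$

Since $d\psi(1)=d\Phi(1)\neq0$, the function $\Phi$ is an increasing function of $\psi$ near $1$.

*Step 3: the factors of $\mathcal B$.* The space $\ker\lambda$ contains no nonzero nilpotent $z$, because the algebraic curves $t\mapsto e^{tz}y$ would be tangent to $\mathscr F$. It contains no idempotent $z\ne0,1$, because the lines $t\mapsto(1+tz)y$ would be tangent.

In particular, the nilradical of $\mathcal B$ has dimension at most one. So $\mathcal B$ is a product of local algebras, each isomorphic to $\mathbb R$, $\mathbb C$ or $\mathbb R[\varepsilon]/(\varepsilon^2)$. Since $\dim\mathcal B\ge3$, there are at least two factors. Their units $e_j$ satisfy

$$\lambda(e_j)\ne0,\qquad\sum_j\lambda(e_j)=0.$$

After renumbering the factors and multiplying $\lambda$ by a positive constant, we may assume that $\lambda(e_0)=1$.

*Step 4: quasi-convexity.* For $z\in\ker\lambda$,

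$$\psi(1+tz)=-\tfrac12t^2\lambda(z^2)+O(t^3).$$

A quasi-convex function has no strict local maximum along a line. Hence the quadratic form $z\mapsto\lambda(z^2)$ is nonpositive on the hyperplane $\ker\lambda$, and so it has at most one positive eigenvalue.

The factors of $\mathcal B$ are mutually orthogonal for this form, and the form is positive at $e_0$. It is therefore nonpositive on every other factor. On a factor $\mathbb C$ it is indefinite, since $\lambda$ does not vanish identically there. On a factor $\mathbb R[\varepsilon]/(\varepsilon^2)$ it is also indefinite, since $\lambda(\varepsilon)\ne0$. Thus every factor with $j\ne0$ is $\mathbb R$, and the numbers $a_j=-\lambda(e_j)$ are positive with sum one. Let $\ell_j$ be the coordinate on the $j$th factor.

Write the component of $y$ in the remaining factor as $u$, $u+w\varepsilon$ or $u+\mathrm iw$, according to its type. In the second case, rescale $\varepsilon$ so that $\lambda(\varepsilon)=1$. In the third, put $\beta=\lambda(\mathrm ie_0)$. The contribution of this factor to $\psi$ is, respectively,

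$$\log u,\qquad\log u+\frac wu,\qquad\frac12\log(u^2+w^2)+\beta\arctan\frac wu.$$

Hence $e^\psi$ is one of the functions (4.1). It is nonresonant by Lemma 4.2. □

**Remark 4.4.** The remaining case $m=1$ is linear fractional programming. If $\Phi$ is scale-invariant and $b(\Phi)=2$, then $A$ is a skew-symmetric linear map. By (2.2) it has rank two, so $\Phi$ is locally a function of a ratio of two linear forms.

**Remark 4.5.** The bound $r(\Phi)\le b(\Phi)$ is also sharp. For positive, rationally independent exponents with sum one, the function $\prod_{j=1}^my_j^{-a_j}$ has a normal field of degree $m-1$. Its homogenization (3.4) is of type (I), so its rank and its batch number both equal $m$. Conversely, if $\Phi$ is quasi-convex and $r(\Phi)=b(\Phi)\ge2$, then its homogenization is quasi-convex and attains the scale-invariant bound. So $\Phi$ is locally an increasing function of an expression in (4.1), with affine functions in place of the linear forms.

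We have not classified the objectives whose rank is below these bounds. Through Theorem 3.2, that question leads to the classification of codimension one foliations of projective space of a given degree. For scale-invariant objectives with batch number four, the corresponding foliations were classified by Cerveau and Lins Neto [6].
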